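\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[plain]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\title{SWENDY: Gene Regulatory Network Inference by Two Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gene regulatory network (GRN) must usually be inferred from cell populations measured at a few time points. In the linear covariance model $K_1=B^\T K_0B$, the QWENDY theorem of Wang and Tian recovers the network from four evenly spaced time points, and three are known to suffice. We prove that two suffice, up to a global sign, whenever $B$ is invertible and each of its rows and columns is less than half full. The locations of the regulations are unknown, their strengths are arbitrary, and only $K_0$ has to be generic. The threshold one half is optimal for every number of genes $n\ge3$. The result extends to networks with hubs, is stable under errors in the data, and in a smaller range of degrees tolerates unknown noise in each gene. For dense networks, we give an explicit solution from three arbitrarily spaced time points.
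\end{abstract}

\section{Introduction}

A gene regulatory network (GRN) on $n$ genes is described by a real $n\times n$ matrix $A$, whose entry $A_{ij}$ measures the effect of gene $i$ on gene $j$. Most entries are zero in practice. A gene typically has few regulators, although one transcription factor can have many targets.

Single-cell sequencing destroys the cells that it measures. An experiment therefore yields a mean vector and a covariance matrix at each time point, but no trajectories. Every further time point costs another population of cells. It also lengthens the period over which the regulation must be assumed constant.

The WENDY method \cite{wendy} fits the equation $K_1=B^\T K_0B$, where $B=I+tA$ and $K_0,K_1$ are the covariance matrices at two time points. These are $n(n+1)/2$ equations in $n^2$ unknowns, and the solutions form a continuum. Wang and Tian \cite{qwendy} remove the ambiguity with more data. Their main theorem says that QWENDY recovers $B$ from four evenly spaced time points, provided that the covariance matrices are invertible and three auxiliary matrices have simple spectra. (The proof also uses that the means vary.) The smallest number of time points known to suffice is three, by a theorem of Aalto, Lamoline and Gon\c{c}alves \cite{alg}.

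Here we lower this number to two for all networks below a sharp density threshold. Suppose that $B$ is invertible, with at most $a$ nonzero entries in each row and at most $b$ in each column, where
\[a+b\le n,\qquad \min(a,b)<n/2.\]
We prove that for almost every $K_0$, the only solutions of WENDY's equation that obey such bounds are $\pm B$. The sign is fixed by the condition $\operatorname{tr}B>0$, which holds for small $t$. For $100$ genes, the theorem covers all networks whose in-degrees and out-degrees are at most $48$. It also covers all networks with at most $5$ regulators and at most $93$ targets per gene. Two time points are the minimum, since $K_0$ alone does not involve $B$.

We call the resulting procedure SWENDY, with S for sparse. It takes polynomially many operations when the in-degree is bounded and the out-degree is a small enough fraction of $n$. A variant handles dense networks with three arbitrarily spaced time points. An explicit solution for uneven spacing was left open in \cite{qwendy}.

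Related work is discussed in Section~\ref{sec2}. The method and the proofs are in Section~\ref{sec3}, and Section~\ref{sec4} shows that the threshold is sharp. Sections~\ref{sec5} and~\ref{sec6} give limitations and open questions.

\section{Literature review}
\label{sec2}

Uniqueness results for this kind of problem either use additional observations or restrict the unknown matrix.

Of the first kind, the closest to ours are \cite{qwendy} and \cite{alg}. The latter identifies a discrete-time linear system from means and covariances at three time points. Shafipour et al.\ \cite{shafipour} identify an asymmetric matrix up to sign from four suitable pairs of input and output covariances. Guan et al.\ \cite{guan} identify the drift and diffusion of a linear stochastic differential equation from continuously observed marginals.

Of the second kind, Dettling et al.\ \cite{dettling} recover a drift matrix from a stationary covariance when the noise covariance is known and the graph is known and has no two-cycles. We allow an unknown graph and any cycles. Aalto and Gon\c{c}alves \cite{ag} fit snapshot data with a sparsity penalty and evaluate the fit numerically.

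Bendory et al.\ \cite{bendory} show that a matrix in a semialgebraic set of small dimension is determined up to sign by its Gram matrix. Their set must first be moved by a generic transformation of the whole space of matrices. In our problem it is moved only by left multiplication with $K_0^{1/2}$, and small dimension is not enough: Section~\ref{sec4} contains an ambiguity with only $2n-1$ nonzero entries.

Like \cite{bendory}, we count the dimension of the set of bad parameters. The new ingredient is Lemma~\ref{key}, on intersections of sparse matrix spaces with similarity classes. It uses an estimate of Lusztig \cite{lusztig} and two standard constructions, namely nilpotent limits of a diagonalizable class \cite{borho} and limits of a subspace under conjugation (see, for example, \cite{benoist}). For dimensions of semialgebraic sets and for cylindrical algebraic decomposition, we refer to \cite{bpr}.

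\section{Methods}
\label{sec3}

\subsection{Setup}

Let $n\ge3$, and assume that all covariance matrices are positive definite. In the model of \cite{wendy,qwendy}, the covariance matrices at times $0$ and $t$ satisfy
\begin{equation}
K_1=B^\T K_0B,\qquad B=I+tA.
\label{model}
\end{equation}
We write $B_0$ for the ground truth. The mean levels are row vectors with $\mathbf{x}_1=\mathbf{x}_0B+t\mathbf{c}$. Since $\mathbf{c}$ is unknown, two means say nothing about $B$, and the data cannot separate $B_0$ from $-B_0$. We resolve the sign by assuming $\operatorname{tr}B_0>0$, which is true if $t|A_{ii}|<1$ for all $i$.

Let $a(B)$ be the largest number of nonzero entries in a row of $B$, and let $b(B)$ be the largest number in a column. Diagonal entries are counted. We call $B$ \emph{sparse} if
\begin{equation}
a(B)+b(B)\le n,\qquad \min\{a(B),b(B)\}<n/2.
\label{sparse}
\end{equation}
A statement holds for \emph{generic} $K_0$ if it holds outside the zero set of a nonzero polynomial, which may depend on $B_0$. It then holds for almost every $K_0$.

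We consider three problems. \textbf{(1)} Does Eq.~\ref{model} determine a sparse $B_0$, and is the solution stable? \textbf{(2)} Independent noise in each gene adds, to first order in $t$, an unknown diagonal matrix $D$:
\begin{equation}
K_1=B^\T K_0B+D.
\label{noise}
\end{equation}
Are two time points still enough? \textbf{(3)} Suppose that $A$ may be dense, and that there are $N+1\ge3$ time points with gaps $t_1,\ldots,t_N>0$. For $1\le k\le N$, the model reads
\begin{equation}
K_k=(I+t_kA)^\T K_{k-1}(I+t_kA),\qquad
\mathbf{x}_k=\mathbf{x}_{k-1}(I+t_kA)+t_k\mathbf{c}.
\label{multi}
\end{equation}
Can $A$ be found explicitly?

Theorems~\ref{thm1}, \ref{thm2} and~\ref{thm3} answer these problems in order. The first is our main result.

\subsection{Algorithm details}

The input is $K_0$, $K_1$ and a proposed bound $b$ for $b(B_0)$. Steps (1) and (2) search quickly for candidates, Step (3) tests them, and Step (4) chooses the sign. Write $\R^{S_j}$ for the space of column vectors supported in a set $S_j$.

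\medskip
\noindent\textbf{Step} (1): Run through all sets $J$ of $2b+1$ genes and all families $(S_j)_{j\in J}$ of disjoint sets of at most $b$ genes. For each choice, consider the system
\begin{equation}
z_i^\T K_0z_j=(K_1)_{ij}\quad(i,j\in J,\ i\ne j),\qquad z_j\in\R^{S_j}.
\label{seed}
\end{equation}
Its isolated real solutions are called \emph{seeds}. The size of this system is bounded in terms of $b$. Cylindrical algebraic decomposition therefore finds its seeds with a number of operations bounded in terms of $b$. An operation is an exact arithmetic step, a comparison, or the extraction of a real root of a polynomial of bounded degree.

\medskip
\noindent\textbf{Step} (2): Take a seed as the columns of $B$ indexed by $J$. For each $l\notin J$, solve the linear system
\begin{equation}
z_j^\T K_0z=(K_1)_{jl}\quad(j\in J)
\label{extend}
\end{equation}
on every support of size $b$. If exactly one vector $z$ is found, make it column $l$. Otherwise discard the seed. The completed matrices are the \emph{candidates}. For fixed $b$, the two steps take $n^{O(b^2)}$ operations.

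\begin{lemma}
\label{fast}
Let $B_0$ be invertible, with $b(B_0)\le b$ and $a(B_0)\le n/(b(2b+1))$. For generic $K_0$, if $B_0$ satisfies Eq.~\ref{model} or Eq.~\ref{noise}, then $B_0$ is a candidate.
\end{lemma}

\begin{proof}
Let $\beta_j$ be column $j$ of $B_0$, with support $S_j$. Each $S_j$ meets at most $b\,a(B_0)$ of these supports, including itself. A greedy choice thus gives a set $J$ of $2b+1$ columns with disjoint supports. Index them cyclically modulo $2b+1$. The linearization of Eq.~\ref{seed} at these columns is
\[h_i^\T K_{[ij]}\beta_j+\beta_i^\T K_{[ij]}h_j=0,\qquad h_j\in\R^{S_j},\]
where $K_{[ij]}$ is the $S_i\times S_j$ block of $K_0$.

In a symmetric matrix, the blocks $K_{[i,i+l]}$ with $1\le l\le b$ can be chosen independently. Take $K_{[i,i+l]}=u_{il}\beta_{i+l}^\T$, where $u_{i1}=\beta_i$ and $u_{i2},\ldots,u_{ib}$ span the orthogonal complement of $\beta_i$ in $\R^{S_i}$. The equations with $l\ge2$ give $h_i=s_i\beta_i$, and those with $l=1$ give $s_i+s_{i+1}=0$. The cycle is odd, so all $s_i$ vanish. Hence the Jacobian has full column rank for one symmetric matrix, and so for generic $K_0$. The true columns therefore form a seed.

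If $z$ solves Eq.~\ref{extend} for this seed, then $z-\beta_l$ lies in the $K_0$-orthogonal complement of $E=\operatorname{span}\{\beta_j:j\in J\}$. It also lies in one of finitely many fixed subspaces of dimension at most $b+1\le\dim E$. A generic complement of $E$ meets all these subspaces trivially, and every complement of $E$ is its orthogonal complement for some inner product. Trivial intersection is a rank condition on $K_0$, so it holds generically. Thus $z=\beta_l$.
\end{proof}

\noindent\textbf{Step} (3): Accept a candidate if it is sparse and satisfies Eq.~\ref{model}. If none is accepted, run through all supports allowed by Eq.~\ref{sparse}, solve Eq.~\ref{model} on each by cylindrical algebraic decomposition, and accept any real solution.

To justify this step we must exclude false sparse solutions. A set $S$ of matrix positions is \emph{admissible} if there are integers
\[a,b\ge1,\qquad a+b=n,\qquad a\ne b,\]
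such that $S$ has at most $a$ positions in each row and at most $b$ in each column. Every sparse matrix is supported on an admissible set: keep the smaller of its two bounds and raise the other. Let $V_S$ be the space of complex matrices supported on $S$.

In the next two lemmas, a \emph{class} is a similarity class of complex matrices, and dimensions are complex. The first lemma is Lusztig's estimate \cite[Proposition 1.2]{lusztig} for the block lower triangular subgroup of $\mathrm{GL}_n(\C)$. It extends to singular matrices by adding a multiple of $I$.

\begin{lemma}[Lusztig]
\label{lus}
Let $\cO,\cO_1,\cO_2$ be classes of matrices of sizes $a+b$, $a$, $b$. For $P\in\cO_1$ and $Q\in\cO_2$,
\[\dim\left\{Y:\begin{pmatrix}P&0\\Y&Q\end{pmatrix}\in\cO\right\}
\le\tfrac12(\dim\cO-\dim\cO_1-\dim\cO_2).\]
\end{lemma}

\begin{lemma}
\label{key}
Let $B_0$ be invertible, let $S$ be admissible, and put $L=V_SB_0^{-1}$. If $\cO$ is the class of a diagonalizable nonscalar matrix, then
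\[\dim(L\cap\cO)\le\tfrac12\dim\cO.\]
The inequality is strict if the matrices in $\cO$ are invertible.
\end{lemma}

\begin{proof}
We deform $L$ into a space of block triangular matrices in which each diagonal block determines the other, and then apply Lemma~\ref{lus}.

\emph{Part 1: choice of the blocks.} We claim that a generic subspace $R\subset\C^n$ of dimension $a$ has the following properties.
\begin{enumerate}
\item[(i)] If $U\in L$ and $UR=0$, then $U=0$.
\item[(ii)] If $U\in L$ and $U\C^n\subset R$, then $U=0$.
\item[(iii)] If $\lambda\ne\mu$ are nonzero eigenvalues of $\cO$, then no $U\in L$ satisfies both $(U-\lambda I)R=0$ and $(U-\mu I)\C^n\subset R$.
\end{enumerate}
Let $\rho_i$ be row $i$ of $B_0$, and let $E_i$ be spanned by the unit row vectors $e_j$ with $(i,j)\in S$. Make a list of the following spaces:
\begin{itemize}
\item each $E_i$, and also $E_i+\C\rho_i$ when $\dim E_i<a$;
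\item for $(i,j)\in S$ and eigenvalues $\lambda,\mu$ of $\cO$, the space obtained from $E_i$ by replacing the spanning vector $e_j$ with $\mu(B_0)_{ij}e_j-\lambda\rho_i$.
\end{itemize}
This is a finite list of spaces of dimension at most $a$. For generic $R$, no nonzero vector in any of them annihilates $B_0^{-1}R$. Make the corresponding list for columns, with $b$ in place of $a$. Since $a+b=n$, a generic $R$ meets every space of the second list trivially. Writing $U=XB_0^{-1}$ with $X\in V_S$, we obtain (i) from the rows of $X$ and (ii) from its columns.

Suppose that $U=XB_0^{-1}$ violates (iii). Then $X$ is invertible, the rows of $X-\lambda B_0$ annihilate $B_0^{-1}R$, and the columns of $X-\mu B_0$ lie in $R$. Let $\mathcal I$ index the nonzero rows of $X-\lambda B_0$, and let $\mathcal J$ index the nonzero columns of $X-\mu B_0$.

For $i\in\mathcal I$, row $i$ of $X-\lambda B_0$ lies in no listed space. Therefore $S$ has exactly $a$ positions $(i,j)$ in this row, and $X_{ij}\ne\mu(B_0)_{ij}$ at each of them, which gives $j\in\mathcal J$. In the same way, for $j\in\mathcal J$ there are exactly $b$ positions $(i,j)\in S$, and each has $i\in\mathcal I$. Counting these positions gives $a|\mathcal I|=b|\mathcal J|$. Moreover, $X$ is supported on $(\mathcal I\times\mathcal J)\cup(\mathcal I^c\times\mathcal J^c)$ and is invertible, so $|\mathcal I|=|\mathcal J|$. As $a\ne b$, both sets are empty. Then $\lambda B_0=X=\mu B_0$, a contradiction.

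\emph{Part 2: deformation.} Use a basis whose first $a$ vectors span $R$, and divide matrices into the corresponding four blocks. Define
\[L'=\{U\in L:U_{21}=0\},\qquad G=\{(U_{11},U_{22}):U\in L'\},\]
\[\tilde L=\left\{\begin{pmatrix}P&0\\Y&Q\end{pmatrix}:(P,Q)\in G,\ Y\in\C^{b\times a}\right\}.\]
By (i), an element of $L'$ is determined by $U_{11}$. By (ii), it is determined by $U_{22}$. Hence both projections of the linear space $G$ are injective.

Let $\mathcal C$ be a Zariski closed cone of matrices that is invariant under similarity. We show that
\begin{equation}
\dim(L\cap\mathcal C)\le\dim(\tilde L\cap\mathcal C).
\label{deform}
\end{equation}
Choose a decomposition $L=L'\oplus L''$. For $U'\in L'$, $U''\in L''$ and $\varepsilon\in\C$, set
\[\phi_\varepsilon(U'+U'')=
\begin{pmatrix}U'_{11}+\varepsilon U''_{11}&\varepsilon U'_{12}+\varepsilon^2U''_{12}\\
U''_{21}&U'_{22}+\varepsilon U''_{22}\end{pmatrix}.\]
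For $\varepsilon\ne0$, this is $U'+\varepsilon U''$ conjugated by $\operatorname{diag}(\varepsilon I,I)$. Thus $\phi_\varepsilon^{-1}(\mathcal C)$ is linearly isomorphic to $L\cap\mathcal C$. The map $\phi_0$ is injective and takes values in $\tilde L$. Now the set
\[\{(\varepsilon,[U])\in\C\times\mathbb P(L):\phi_\varepsilon(U)\in\mathcal C\}\]
is closed, and the fiber dimension of a projective morphism is upper semicontinuous. Its fiber over $0$ therefore has dimension at least that of the other fibers. This proves Eq.~\ref{deform}.

\emph{Part 3: classes in $\tilde L$.} Let $\cO'$ be any class. The diagonal blocks of a matrix in $\tilde L\cap\cO'$ take their eigenvalues from $\cO'$, so they lie in finitely many pairs of classes $\cO_1,\cO_2$. Fix a pair, with dimensions $d_1,d_2$. Because both projections of $G$ are injective,
\begin{equation}
\dim\bigl(G\cap(\cO_1\times\cO_2)\bigr)\le\min(d_1,d_2)\le\tfrac12(d_1+d_2).
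\label{pair}
\end{equation}
Adding the bound of Lemma~\ref{lus} for the lower left block gives
\begin{equation}
\dim(\tilde L\cap\cO')\le\tfrac12\dim\cO'.
\label{half}
\end{equation}

We next show that Eq.~\ref{half} is strict when $\cO'=\cO$ consists of invertible matrices. If it is not, then Eq.~\ref{pair} holds with equality throughout for some pair that occurs. In particular $d_1=d_2$.

Suppose that $d_1=d_2=0$. The two blocks are then $\lambda I$ and $\mu I$, where $\lambda,\mu$ are nonzero eigenvalues of $\cO$. They differ, because $\cO$ is diagonalizable and nonscalar. But $(\lambda I,\mu I)\in G$ contradicts (iii).

Suppose that $d_1=d_2>0$. Classes are irreducible, so the first projection of $G$ contains a dense subset of $\cO_1$, and hence its linear span. This span is invariant under similarity and contains a nonzero traceless matrix, namely the difference of two members of $\cO_1$. Since $\mathfrak{sl}_a$ is simple, it contains all traceless matrices. Therefore $a^2-1\le\dim G\le b^2$, and symmetrically $b^2-1\le a^2$. This is impossible for distinct positive integers $a,b$.

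\emph{Part 4: return to $L$.} Let $\mathcal C$ be the closure of $\C^*\cO$. The Zariski and Euclidean closures agree, since $\C^*\cO$ is constructible. Suppose that $z_kU_k\to M$ with $U_k\in\cO$. The spectral radius of $U_k$ is a positive constant, so $z_k$ is bounded, and we may assume $z_k\to z$. If $z\ne0$, then $M\in z\cO$, because diagonalizable classes are closed. If $z=0$, then $M$ is nilpotent. The dimension of its class is the rank of $Y\mapsto MY-YM$, and rank cannot increase in a limit.

Thus $\mathcal C$ consists of $\C^*\cO$ and finitely many nilpotent classes of dimension at most $\dim\cO$. The map $(z,U)\mapsto zU$ is finite-to-one on $\C^*\times\cO$, as one sees from the eigenvalues. If $L\cap\cO$ is nonempty, Eqs.~\ref{deform} and~\ref{half} give
\[\dim(L\cap\cO)+1\le\dim(L\cap\mathcal C)
\le\max\bigl\{\dim(\tilde L\cap\cO)+1,\ \tfrac12\dim\cO\bigr\}.\]
Both assertions now follow from Part 3.
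\end{proof}

\noindent\textbf{Step} (4): Of the accepted matrix and its negative, let $B$ be the one with positive trace. Output $B$ and $A=(B-I)/t$. Algorithm~\ref{alg1} summarizes the four steps.

\begin{algorithm}[!htbp]
\caption{The SWENDY method.}
\label{alg1}
\begin{enumerate}
\item \textbf{Input} $K_0$, $K_1$, $t$ and a proposed column bound $b$
\item \textbf{Calculate} the seeds from Eq.~\ref{seed}, and extend them by Eq.~\ref{extend}
\item \textbf{Accept} a candidate that satisfies Eqs.~\ref{model} and~\ref{sparse}

(If there is none, search all sparse supports. If this also fails, report that no sparse GRN fits the data.)
\item \textbf{Output} the sign choice $B$ with $\operatorname{tr}B>0$, and $A=(B-I)/t$
\end{enumerate}
\end{algorithm}

\medskip
\noindent\textbf{Variant for dense networks.} Given data as in Eq.~\ref{multi}, define invertible linear maps of $\R^n\times\R^n$ by
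\[\Phi_k(y,w)=(p,q),\qquad p=K_{k-1}(y+t_kw),\quad q=(K_ky-p)/t_k.\]
Put $\mathbf v_k=(\mathbf x_k-\mathbf x_{k-1})/t_k$, and for $1\le k<N$ put
\[g_k=\bigl((\mathbf x_k-\mathbf x_{k-1})^\T,\ (\mathbf v_{k+1}-\mathbf v_k)^\T\bigr).\]
By Gaussian elimination, compute the smallest subspace $\Gamma$ that contains all $g_k$ and is invariant under all $\Phi_k\Phi_1^{-1}$. If $\dim\Gamma=n$, take a basis $(p_i,q_i)$ and output
\begin{equation}
A^\T=[q_1\ \cdots\ q_n]\,[p_1\ \cdots\ p_n]^{-1}.
\label{formula}
\end{equation}
For three time points, one can use the basis $(p_i,q_i)=(\Phi_2\Phi_1^{-1})^{i-1}g_1$.

\subsection{Correctness of the SWENDY method}

\begin{theorem}
\label{thm1}
Let $n\ge3$ and let $B_0$ be any invertible real matrix. For generic $K_0$ and $K_1=B_0^\T K_0B_0$, the following hold.

\noindent(1) There is a constant $C$, depending on $B_0$ and $K_0$, such that every sparse real matrix $B$ satisfies
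\begin{equation}
\min\{\|B-B_0\|_\F,\|B+B_0\|_\F\}\le C\,\|K_1-B^\T K_0B\|_\F.
\label{bound}
\end{equation}
In particular, every sparse solution of Eq.~\ref{model} equals $\pm B_0$.

\noindent(2) If $B_0$ is sparse and $\operatorname{tr}B_0>0$, then SWENDY outputs $B_0$. Under the degree bounds of Lemma~\ref{fast}, with $b$ fixed, it uses $n^{O(b^2)}$ operations.
\end{theorem}

\begin{proof}
Fix an admissible $S$ and put $L=V_SB_0^{-1}$. We first prove two facts for generic $K_0$.
\begin{enumerate}
\item[(A)] If $U\in L$ is real and $U^\T K_0U=K_0$, then $U=\pm I$.
\item[(B)] If $W\in L$ is real and $W^\T K_0+K_0W=0$, then $W=0$.
\end{enumerate}

Suppose that $(U,K_0)$ violates (A). Then $U$ is similar to an orthogonal matrix, so it is diagonalizable and invertible, and it is not scalar. Let $p,q$ be the multiplicities of the eigenvalues $1,-1$. Let the other eigenvalues be $k$ distinct pairs $e^{\pm\mathrm i\theta_j}$, with multiplicities $n_1,\ldots,n_k$. There are finitely many possible lists of multiplicities, so we fix one. The class $\cO$ of $U$ has dimension
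\[d=n^2-p^2-q^2-2\sum_jn_j^2.\]
In an eigenbasis, $U^\T KU=K$ says that $K$ pairs two eigenvectors to zero unless their eigenvalues have product $1$. The symmetric solutions $K$ thus form a space of dimension
\[f=\frac{p(p+1)}2+\frac{q(q+1)}2+\sum_jn_j^2.\]
This dimension is the same over $\R$ and over $\C$, because the equations are real and linear. Since $p+q+2k\le n$,
\begin{equation}
k+\frac d2+f=\frac{n^2+p+q+2k}2\le\frac{n(n+1)}2.
\label{count}
\end{equation}

The violating pairs with these multiplicities form a semialgebraic set. The eigenvalues contribute $k$ dimensions. For fixed eigenvalues, $U$ is a real point of $L\cap\cO$, and by Lemma~\ref{key} it contributes fewer than $d/2$ dimensions. For fixed $U$, the matrix $K_0$ contributes at most $f$. By Eq.~\ref{count}, the set of matrices $K_0$ that occur has dimension less than $n(n+1)/2$. It therefore lies in the zero set of a nonzero polynomial, which proves (A).

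If $(W,K_0)$ violates (B), then $W$ is similar to a nonzero real skew-symmetric matrix, so it is diagonalizable and nonscalar. Its eigenvalues are $0$, with multiplicity $p\ge0$, and $k\ge1$ pairs $\pm\mathrm i\theta_j$, with multiplicities $n_j$. Now $K$ can pair only eigenvectors whose eigenvalues sum to zero. The formulas for $d$ and $f$ hold with $q=0$. Scale $W$ to have spectral radius $1$, so that its eigenvalues contribute $k-1$ dimensions. The non-strict part of Lemma~\ref{key} bounds the total by $k-1+d/2+f$, which is less than $n(n+1)/2$. This proves (B).

Choose $K_0$ so that (A) and (B) hold for all of the finitely many admissible sets. If $B$ is a sparse solution of Eq.~\ref{model}, then (A), applied to $BB_0^{-1}$, gives $B=\pm B_0$.

Suppose that Eq.~\ref{bound} fails for every $C$. There are then real matrices $X_l\ne\pm B_0$ in a single $V_S$ with
\[\frac{\|K_1-X_l^\T K_0X_l\|_\F}{\min_\pm\|X_l\pm B_0\|_\F}\longrightarrow0.\]
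The numerator grows quadratically in $\|X_l\|_\F$, so the sequence is bounded. Any limit point is a sparse solution of Eq.~\ref{model}. After taking a subsequence and changing signs, we have $X_l\to B_0$, and so $B_0\in V_S$. Along a further subsequence, $(X_l-B_0)/\|X_l-B_0\|_\F$ tends to a nonzero $H\in V_S$ with
\[H^\T K_0B_0+B_0^\T K_0H=0.\]
Then $W=HB_0^{-1}$ contradicts (B). This proves (1).

If $B_0$ is sparse, Step (3) accepts some matrix, and by (1) this matrix is $\pm B_0$. Step (4) selects $B_0$. Under the bounds of Lemma~\ref{fast}, $B_0$ is a candidate, so the exhaustive search is not needed. This proves (2).
\end{proof}

Part (1) does not assume that $B_0$ is sparse. For generic $K_0$, an exact sparse solution found by any solver is therefore correct up to sign.

Eq.~\ref{bound} also controls estimation error. Let $B_0$ be sparse, let $\hat K_0,\hat K_1$ be within a small distance $\eta$ of $K_0,K_1$, and let $\hat B$ minimize $\|\hat K_1-B^\T\hat K_0B\|_\F$ over sparse $B$. Comparison with $B_0$ shows that the minimum is $O(\eta)$. Since $\hat K_0\succeq K_0/2$, the matrix $\hat B$ is bounded, and so its residual for the true covariances is also $O(\eta)$. Hence $\hat B$ is within $O(\eta)$ of $\pm B_0$. For $m$ independent cells per time point, with finite fourth moments, the error is $O(m^{-1/2})$ in probability.

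\begin{theorem}
\label{thm2}
Let $B_0$ be any invertible real matrix. For generic $K_0$, if a real matrix $B$ satisfies
\begin{equation}
a(B)+b(B)<n/2-4
\label{sparser}
\end{equation}
and $B^\T K_0B-B_0^\T K_0B_0$ is diagonal, then $B=\pm B_0$.
\end{theorem}

Thus Eq.~\ref{noise} determines $\pm B_0$ and $D$ among networks that obey Eq.~\ref{sparser}. To recover them, let Step (3) use Eq.~\ref{sparser} and only the off-diagonal entries of Eq.~\ref{model}.

\begin{proof}
Fix a support $S$ with row bound $a$ and column bound $b$, where $a+b<n/2-4$, and work over $\C$. For $X\in V_S$, choose $\lambda\in\C$ to minimize $r=\operatorname{rank}(X-\lambda B_0)$. Consider the linear map
\[\Psi_X(K)=X^\T KX-B_0^\T KB_0\]
on symmetric matrices. If $r=0$, then $\Psi_X(K_0)=(\lambda^2-1)B_0^\T K_0B_0$. For generic $K_0$, this is diagonal only if $\lambda=\pm1$.

Now fix $r\ge1$. A matrix of rank $r$ is determined by the $r$ rows and $r$ columns through an invertible submatrix. Allowing one parameter for $\lambda$, the matrices $X$ with this value of $r$ form a set of dimension at most $r(a+b)+1<r(n/2-3)$.

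Let $\kappa$ be the rank of $\Psi_X$, and let $e\le n$ be the dimension of the space of diagonal matrices in its image. The condition that $\Psi_X(K)$ is diagonal has codimension $\kappa-e$. It suffices to prove
\begin{equation}
\kappa-e\ge r(n/2-3),
\label{codim}
\end{equation}
since the bad pairs $(X,K)$ then form a set of dimension less than $n(n+1)/2$.

We first show that $\kappa\ge nr/2$. The largest eigenspace of $U=XB_0^{-1}$ has dimension $s=n-r$. By the rational canonical form, $\C^n$ is a direct sum of $s$ cyclic subspaces $Z_j$, with generators $u_j$ and dimensions $k_1\ge\cdots\ge k_s$. The kernel of $\Psi_X$ consists of the symmetric forms with $K(Ux,Uy)=K(x,y)$. Such a form has $\ker U^n$ in its radical. For any $l\ge0$, each $y\in Z_j$ can be written as $U^ly'+y''$ with $y'\in Z_j$ and $y''\in\ker U^n$, and then $K(U^lu_i,y)=K(u_i,y')$. Hence $K$ is determined by the restrictions of $K(u_i,\cdot)$ to $Z_j$ for $i\le j$. Chebyshev's sum inequality gives
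\[\dim\ker\Psi_X\le\sum_{j=1}^sjk_j\le\frac{n(s+1)}2,\]
and so $\kappa\ge nr/2$.

If $r\ge n/3$, then $e\le3r$, and Eq.~\ref{codim} follows. If $\lambda=\pm1$, put $E=X-\lambda B_0$. Every matrix $\Psi_X(K)=E^\T KX+\lambda B_0^\T KE$ then has rank at most $2r$. An $e$-dimensional space of diagonal matrices contains a matrix of rank at least $e$. Thus $e\le2r$, and Eq.~\ref{codim} follows again.

In the remaining case, $r<n/3$ and $\lambda^2\ne1$. Every form in $\ker\Psi_X$ restricts to zero on the $\lambda$-eigenspace of $U$. Therefore $\kappa\ge s(s+1)/2\ge n^2/6$, and $\kappa-e\ge(n/3)(n/2-3)\ge r(n/2-3)$.
\end{proof}

\begin{theorem}
\label{thm3}
Suppose that the data satisfy Eq.~\ref{multi}, with no restriction on the support of $A$.

\noindent(1) We have $\dim\Gamma\le n$. If equality holds, Eq.~\ref{formula} returns $A$.

\noindent(2) For $N=2$ and any gaps $t_1,t_2>0$, equality holds for almost every $(A,K_0,\mathbf x_0,\mathbf c)$.

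\noindent(3) If all gaps are equal and $\dim\Gamma<n$, then a different GRN produces the same data.
\end{theorem}

\begin{proof}
If $w=Ay$, then $p=K_{k-1}(I+t_kA)y$ and $K_ky=(I+t_kA^\T)p$, so $q=A^\T p$. Thus $\Phi_k$ maps the graph of $A$ onto the graph of $A^\T$. Also $\mathbf v_k=\mathbf x_{k-1}A+\mathbf c$, so each $g_k$ lies in the graph of $A^\T$. This graph has dimension $n$ and contains $\Gamma$, which proves (1). On the graph, $\Phi_k\Phi_1^{-1}$ acts on the first component by
\begin{equation}
p\mapsto K_{k-1}(I+t_kA)(I+t_1A)^{-1}K_0^{-1}p.
\label{action}
\end{equation}

For (2), let $p_i$ be the first component of $(\Phi_2\Phi_1^{-1})^{i-1}g_1$. The determinant of $[p_1\ \cdots\ p_n]$ is rational in the parameters, so it is enough to find one nonzero value. Take $K_0=I$, $\mathbf x_0=0$, $\mathbf c=(1,\ldots,1)$ and $A=\operatorname{diag}(1,\ldots,n)$. The map in Eq.~\ref{action} is then diagonal with distinct entries $(1+t_1i)(1+t_2i)$, and we obtain a nonzero Vandermonde determinant.

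For (3), let $t$ be the common gap, put $B=I+tA$, and let $E\ne\R^n$ be the space of first components of $\Gamma$. By Eq.~\ref{action}, $E$ is invariant under $K_kK_0^{-1}$ for $0\le k<N$. These maps are self-adjoint for the inner product given by $K_0^{-1}$. Let $F\ne I$ be the identity on $E$ and minus the identity on its orthogonal complement for this inner product. Then $FK_0F^\T=K_0$, and $F$ commutes with each $K_kK_0^{-1}$. It follows that $FK_kF^\T=K_k$ for $k<N$, so $B'=F^\T B\ne B$ satisfies all covariance equations.

Finally, $F$ fixes $(\mathbf x_k-\mathbf x_{k-1})^\T$ for $1\le k<N$. Hence $\mathbf x_k(B-B')$ is the same for all $0\le k<N$, and it can be absorbed into $t\mathbf c$.
\end{proof}

By parts (1) and (3), the variant succeeds on every evenly spaced data set that determines the GRN. This includes all data sets for which the theorem of \cite{qwendy} gives unique recovery. For equal gaps, part (2) is in substance the theorem of \cite{alg}. We claim no credit for that case, or for the idea of propagating a mean vector by covariance matrices.

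\section{Performance at the sparsity threshold}
\label{sec4}

Beyond Eq.~\ref{sparse}, there are networks that no choice of $K_0$ can identify from degree bounds alone.

\begin{proposition}
\label{sharp}
Let $n\ge3$, and let $K_0$ be any positive definite matrix.

\noindent(1) If $B_0$ is invertible and block diagonal, with blocks of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, then Eq.~\ref{model} has a solution $B\ne\pm B_0$ with the same block structure.

\noindent(2) If $2\le a,b\le n$ and $a+b\ge n+2$, and $B_0$ is invertible and diagonal, then Eq.~\ref{model} has a solution $B\ne\pm B_0$ with $a(B)\le a$ and $b(B)\le b$.
\end{proposition}

\begin{proof}
In each case we construct $U\ne\pm I$ with $U^\T K_0U=K_0$, and take $B=UB_0$.

For (1), normalize the two diagonal blocks of $K_0$, and apply the singular value decomposition to the off-diagonal block. This gives an invertible block diagonal $P$ with
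\[P^\T K_0P=\begin{pmatrix}I&\Sigma\\\Sigma^\T&I\end{pmatrix},\]
where $\Sigma$ is rectangular diagonal. The matrix $F$ that negates the first coordinate of each block preserves this form. Take $U=PFP^{-1}$.

For (2), if $a\ge b$, choose sets $\mathcal I\subset\mathcal J$ of sizes $b-1$ and $a$. Otherwise choose $\mathcal J\subset\mathcal I$ of sizes $a-1$ and $b$. In both cases $|\mathcal I|>n-|\mathcal J|$, so some nonzero $u\in\R^{\mathcal I}$ has $K_0u\in\R^{\mathcal J}$. Take the reflection
\[U=I-\frac{2uu^\T K_0}{u^\T K_0u}.\]
It is supported on the diagonal and $\mathcal I\times\mathcal J$, so it obeys both bounds.
\end{proof}

Theorem~\ref{thm1} and Proposition~\ref{sharp}(1) together give an exact threshold. For $n\ge3$, a bound of $s$ nonzero entries per row and column guarantees recovery up to sign from two time points, for generic $K_0$, \emph{if and only if} $s<n/2$. Table~\ref{tab} compares the guarantees.

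\begin{table}[ht]
\centering
\begin{tabular}{lcll}
\toprule
Result & Time points & Spacing & Restriction on the support\\
\midrule
QWENDY \cite{qwendy} & 4 & even & none\\
Aalto et al.\ \cite{alg} & 3 & even & none\\
\midrule
Theorem~\ref{thm1} & 2 & -- & Eq.~\ref{sparse}\\
Theorem~\ref{thm2} (unknown $D$) & 2 & -- & Eq.~\ref{sparser}\\
Theorem~\ref{thm3} & 3 & arbitrary & none\\
\bottomrule
\end{tabular}
\caption{Recovery guarantees for generic data. With two time points, the sign is fixed by the trace.}
\label{tab}
\end{table}

\section{Conclusion}
\label{sec5}

WENDY's equation has infinitely many solutions, but for generic $K_0$ at most one of them, up to sign, is sparse. A sparse GRN thus needs two time points, half as many as QWENDY uses. A generic dense GRN can be recovered from three, at any spacing.

The condition on $K_0$ cannot be dropped. If $K_0$ is diagonal, negating any row of $B_0$ changes neither its support nor $K_1$. The method relies on correlations that are already present in the initial population.

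All results concern the linearized model of \cite{wendy,qwendy}. The exact propagator $e^{tA}$ of a sparse network is generally dense, and its higher-order terms count as model error. We have not tested SWENDY numerically.

\section{Discussion: remaining questions}
\label{sec6}

For separate row and column bounds $a,b\ge2$, Theorem~\ref{thm1} and Proposition~\ref{sharp} decide every case except $a+b=n+1$ with $|a-b|\ge2$. With unknown diagonal noise, a factor of about two separates Eq.~\ref{sparser} from the counterexamples.

The running time $n^{O(b^2)}$ is too large for practical use, and we have no polynomial algorithm for the whole range of Eq.~\ref{sparse}. We also have no bound on how the constant in Eq.~\ref{bound} grows with $n$. Such a bound would say how many additional cells are needed to make up for the omitted time points.

\end{document}
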